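# Identification of the Intergenerational Elasticity under Persistent Income Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intergenerational elasticity (IGE) depends on the variance of parents' lifetime income, but panels often record a parent's incomes only at ages at most $h$ years apart. Puerta-Cuartas (2026) identifies the IGE by assuming that income prediction errors further apart are uncorrelated on average. This excludes unobserved fixed effects, random walks and persistent autoregressive shocks. I prove an identification theorem that contains that result and allows nonstationary and nonlinear persistence. With $r$ linear persistent components and transitory shocks of order $q$, it requires $h\ge q+2r$, and no shorter window suffices. I then drop all restrictions on distant ages and derive the sharp identified set, whose endpoints are given exactly by triangle and reverse triangle inequalities.

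## 1. Introduction

Measures of intergenerational mobility concern lifetime income, which few datasets record in full. For the IGE, the main obstacle is the denominator. The variance of a parent's lifetime income involves covariances between all pairs of ages, including pairs that are never observed for the same person.

Puerta-Cuartas (2026, Theorem 1) treats this as a missing data problem. Incomes are predicted from family characteristics, and the covariances of the prediction errors are recovered for ages at most $h$ years apart. The remaining covariances are assumed to sum to zero. Standard earnings processes generally violate this assumption, because they contain unobserved components that last for decades (MaCurdy 1982; Guvenen 2009). In that paper's application the assumption covers 420 of the 961 age pairs. The reported residual autocorrelation levels off at 0.072 over lags 11–13, as it would with a small fixed effect.

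This paper makes two contributions. First, it identifies the IGE in the presence of persistent shocks. A backward recursion replaces income over the rest of the life cycle by a function of the next few incomes, using recent incomes as instruments. The earlier theorem is the case with no instruments. The new result covers linear state-space models with age-varying coefficients, as well as nonlinear latent-state models. I show that its window requirement is optimal for linear models. For arbitrary mixtures of persistent autoregressions, its error decays exponentially in $(h-q)^2/T$, where $T$ is the length of working life.

Second, the paper determines what can be learned when the assumption on distant ages is simply deleted. The identified set is an interval, and I characterize both endpoints. Sharpness does not require Gaussian incomes.

The recursion adapts the future-dependent value functions of Uehara et al. (2023), which are related to the proxy methods of Miao, Geng and Tchetgen Tchetgen (2018). Its linear version uses a rank argument familiar from realization theory and matrix completion (Ho and Kalman 1966; Woerdeman 1993; Descary and Panaretos 2019). Arellano, Blundell and Bonhomme (2017) and Hu, Moffitt and Sasaki (2019) identify latent earnings processes with additive persistent and transitory parts. Here the latent process need be neither additive nor identified. In the mobility literature, Chau (2012) uses a parametric earnings model, and An, Wang and Xiao (2022) use a measurement error model.

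The closest precedents for the bounds are Cocci and Plagborg-Møller (2025) and Cha, Sasaki and Tan (2026). They bound the variance of a sum explicitly when only marginal variances are known, which is the case $h=0$, and treat general patterns by semidefinite programming. I show that the triangle inequalities remain sharp for overlapping windows of any length. Waghmare and Panaretos (2022) give a different description of the set of all covariance completions.

Section 2 sets out the framework. Section 3 presents the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the appendices.

## 2. Persistent Shocks and Bias in the Existing Formula

Let $Y_{gt}$ be the log income of generation $g\in\{c,f\}$ (child, father) at age $t=1,\dots,T$, with finite second moment. Permanent income is $Y_g^P=T^{-1}\sum_tY_{gt}$, and the IGE is
$$
\beta_0=\operatorname{Cov}(Y_c^P,Y_f^P)/\operatorname{Var}(Y_f^P),\qquad \operatorname{Var}(Y_f^P)>0 .
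$$
The researcher observes characteristics $X$, indicators $D=(D_{gt})$, and the incomes with $D_{gt}=1$.

Write $\mu_{gt}=E[Y_{gt}\mid X]$, $\bar\mu_g=T^{-1}\sum_t\mu_{gt}$ and $\epsilon_{gt}=Y_{gt}-\mu_{gt}$. For fathers I abbreviate $\epsilon_t=\epsilon_{ft}$, and set $S=\sum_t\epsilon_t$ and $\Sigma(X)=E[\epsilon\epsilon'\mid X]$. Fix $0\le h\le T-2$. A *window* is a set of $h+1$ consecutive ages.

**Assumption 1-PS (Missing at Random and Children's Orthogonality).**

i. For all $g,t$, $\Pr(D_{gt}=1\mid X)>0$ and $E[Y_{gt}\mid X,D_{gt}=1]=\mu_{gt}$. Also $\Pr(D_{ct}=1\mid X)<1$.

ii. For $|t-j|\le h$, $\Pr(D_{ft}D_{fj}=1\mid X)>0$ and $E[Y_{ft}Y_{fj}\mid X,D_{ft}D_{fj}=1]=E[Y_{ft}Y_{fj}\mid X]$.

iii. $\sum_tE[\epsilon_{ct}Y_f^P]=0$.

Parts i and ii are the moment versions of Assumption 2-NP in Puerta-Cuartas (2026). I read that assumption as applying to $|t-j|\le h$, the range used in its proof. Part iii is that paper's Assumption 1-NP.ii, for which it supplies a test.

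Parts i and ii identify each $\mu_{gt}$, and $\Sigma_{tj}(X)$ for $|t-j|\le h$. Prediction errors are orthogonal to functions of $X$, so part iii gives
$$
\beta_0=\frac{C}{V+T^{-2}E[S^2]},\qquad C=\operatorname{Cov}(\bar\mu_c,\bar\mu_f),\quad V=\operatorname{Var}(\bar\mu_f). \tag{1}
$$
Only $E[S^2]$ remains unknown. The earlier theorem adds Assumption 1-NP.iii,
$$
\sum_{|t-j|>h}E[\epsilon_t\epsilon_j]=0, \tag{2}
$$
and concludes that $\beta_0$ equals
$$
\beta^{NP}=\frac{C}{V+T^{-2}\sum_{|t-j|\le h}E[\epsilon_t\epsilon_j]} . \tag{3}
$$
If $\epsilon_t$ contains an independent fixed effect with variance $\tau^2$, this denominator omits $\tau^2(T-h)(T-h-1)/T^2$. When $T$ is large relative to $h$, nearly all of the fixed effect is lost.

The earlier paper also allows age-specific covariates, under its Assumption 1-NP.i. Equation (1) and the identification of the nearby covariances $E[\epsilon_t\epsilon_j]$ continue to hold in that case. The linear version of Theorem 1 below uses only these two facts, so it applies there as well.

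## 3. Identification, Bounds, and Estimation with Persistent Shocks

### 3.1 Nonparametric Identification

Choose integers $q,a,b\ge0$ with $q+a+b\le h$, and let $N=T-q-1$. For $s=1,\dots,N$, let
$$R_s=\sum_{t>s+q}\epsilon_t$$
be the sum of the prediction errors that follow age $s$ after a gap of $q$ years. Choose two linear spaces of square-integrable random variables:

- instruments $\mathcal A_s$, which are functions of $X$ and $(\epsilon_j:s-a<j\le s)$;
- proxies $\mathcal B_s$, which are functions of $X$ and $(\epsilon_t:s+q<t\le s+q+b)$.

Ages outside $1,\dots,T$ are dropped. Put $\mathcal P_s=\mathcal A_1+\dots+\mathcal A_s$, and write $\perp$ for orthogonality in $L^2$.

In the *linear specification*, each space is the span of the listed prediction errors, or $\{0\}$ if there are none. For any other specification, I also assume that, given $X$, each window is fully observed with positive probability and independently of the incomes in it.

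**Assumption 2-PS (Exclusion and Relevance).**

i. There are $G_s^*\in\mathcal B_s$ such that $R_s-G^*_s\perp\mathcal P_s$ for every $s$, and $\sum_sE[\epsilon_s(R_s-G_s^*)]=0$.

ii. If $G\in\mathcal B_s$ and $G\perp\mathcal A_s$, then $G\perp\mathcal P_s$ and $G\perp\epsilon_s$.

Part i allows the past to predict the distant future, provided that it predicts some function of the near future in the same way. Its second condition follows from the first whenever $\epsilon_s\in\mathcal A_s$ for all $s$. Part ii says that recent incomes are rich enough instruments.

**Theorem 1.** *Let Assumptions 1-PS and 2-PS hold. Set $G_{N+1}=0$ and, for $s=N,\dots,1$, choose $G_s\in\mathcal B_s$ to solve*
$$
E\big[Z\,(\epsilon_{s+q+1}+G_{s+1}-G_s)\big]=0\quad\text{for all }Z\in\mathcal A_s . \tag{4}
$$
*Every step involves only identified moments and has a solution. Whichever solutions are chosen, the IGE is identified as*
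$$
\beta_0=\frac{C}{V+T^{-2}\Big(\sum_{|t-j|\le q}E[\epsilon_t\epsilon_j]+2\sum_{s=1}^NE[\epsilon_sG_s]\Big)} . \tag{5}
$$

Take the linear specification with $a=b=0$ and $q=h$. Then Assumption 2-PS is exactly (2), and (5) is (3). Theorem 1 of Puerta-Cuartas (2026) is therefore a special case. Other choices cover the following processes.

**Proposition 1 (Income Processes Covered).** *Assumption 2-PS holds in each of the following cases. Cases (a) and (b) use the linear specification with $a=b=r$.*

*(a) Nonstationary linear dynamics. For nonrandom $c_t,\Phi_t$ and square-integrable $\eta_t\in\mathbb R^r$,*
$$\epsilon_t=c_t'\eta_t+e_t,\qquad \eta_t=\Phi_t\eta_{t-1}+w_t,$$
*where $e_t$ and $w_t$ are uncorrelated with $\epsilon_j$ for $j<t-q$. Each of the following identified matrices has full rank:*
$$K_s=\big(E[\epsilon_t\epsilon_j]\big)_{s+q<t\le s+q+r,\ \ s-r<j\le s}.$$

*(b) Stationary dynamics. For some constants $\omega_i,\rho_i$, $E[\epsilon_t\epsilon_j]=\sum_{i=1}^r\omega_i\rho_i^{\,t-j}$ whenever $t-j>q$. No rank condition is needed.*

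*(c) Nonlinear dynamics. Here $a,b\ge1$, and $\mathcal A_s,\mathcal B_s$ contain all square-integrable functions of their arguments. For each $s$ there is a latent state $\eta_s$ such that:*

- *$(\epsilon_j)_{j\le s}$ and $(\epsilon_t)_{t>s+q}$ are independent given $(\eta_s,X)$;*
- *$E[R_s\mid\eta_s,X]=E[G_s^*\mid\eta_s,X]$ for some $G_s^*\in\mathcal B_s$;*
- *if $s>a$, the only square-integrable $f(\eta_s,X)$ with $E[f\mid X,\epsilon_{s-a+1},\dots,\epsilon_s]=0$ is zero.*

For example, combine a fixed effect, an individual growth rate, a random walk, an AR(1) and an MA(2) shock, with age-varying shock variances. The state consists of the permanent level, the growth rate and the AR(1) term, so $r=3$ and $q=2$. Subject to the observable rank condition, $h=8$ suffices. The earlier application uses $h=10$.

The window requirement cannot be lowered by any method.

**Proposition 2 (Shortest Window).** *Fix $q\ge0$ and $r\ge1$. Consider the populations satisfying Assumption 1-PS in which $\epsilon$ is the sum of an MA($q$) process and at most $r$ AR(1) processes, all stationary, Gaussian and independent. The IGE is identified throughout this class if and only if $h\ge q+2r$.*

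The formula also remains accurate in a leading case where no finite $r$ is correct. Suppose that persistence varies across fathers with an arbitrary distribution.

**Proposition 3 (Heterogeneous Persistence).** *Suppose $E[\epsilon_t\epsilon_j]=\gamma(t-j)$ for $t-j>q$, where $\gamma(k)=\int_{[0,1]}\rho^k\,d\nu(\rho)$ for a finite positive measure $\nu$. Use the linear specification with $a=b=r\ge1$. Then (4) is solvable, and the denominator of (5) differs from $\operatorname{Var}(Y_f^P)$ by at most*
$$
\frac{8\gamma(q+1)}{T^2}\sum_{i=2r}^{N-1}(N-i)\,e^{-4r^2/i}\ \le\ 4\gamma(q+1)\,e^{-4r^2/T}. \tag{6}
$$

For fixed $q$, windows of order $\sqrt T$ thus achieve any fixed accuracy. With $T=31$, $h=10$, $q=0$ and $r=5$, the first bound in (6) is below $0.01\gamma(1)$. In the same class, the denominator of (3) can be off by $(420/961)\gamma(1)\approx0.44\gamma(1)$.

### 3.2 Sharp Bounds without Restrictions on Distant Ages

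I now impose neither (2) nor Assumption 2-PS. Call $u\in\mathbb R^T$ *local* if its support lies in a window. For local $u$, the quantity $\|u\|_x=(u'\Sigma(x)u)^{1/2}$ is identified. Let $\mathbf 1$ be the vector of ones, and define
$$
\overline\sigma(x)=\inf\sum_{k\ge0}\|u_k\|_x,\qquad
\underline\sigma(x)=\max\Big\{0,\ \sup\Big(\|u_0\|_x-\sum_{k\ge1}\|u_k\|_x\Big)\Big\}. \tag{7}
$$
Both extrema run over all finite decompositions $\mathbf 1=\sum_{k\ge0}u_k$ into local vectors. The next assumption is used only for sharpness.

**Assumption 3-PS (Income Snapshots).** $D_{ft}D_{fj}=0$ whenever $|t-j|>h$. Moreover, $E[\epsilon_t\mid X,D]=0$ on $\{D_{ft}=1\}$, and $E[\epsilon_t\epsilon_j\mid X,D]=\Sigma_{tj}(X)$ on $\{D_{ft}D_{fj}=1\}$.

Given Assumption 1-PS, this restricts only the distribution of the observed data. Its moment conditions hold if $D$ is independent of incomes given $X$.

**Theorem 2.** *Let Assumption 1-PS hold with $V>0$, and define*
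$$
\mathcal I=\Big\{\frac{C}{V+v/T^2}\ :\ E[\underline\sigma(X)^2]\le v\le E[\overline\sigma(X)^2]\Big\}.
$$

*(a) $\beta_0\in\mathcal I$.*

*(b) Under Assumption 3-PS, every point of $\mathcal I$ is the IGE of a population that satisfies Assumption 1-PS and has the same distribution of observed data.*

*(c) Suppose in addition that, given $X$, $\epsilon$ is Gaussian and $\epsilon$, $Y_c$ and $D$ are mutually independent. Then the populations in (b) can be chosen to have these properties too.*

Part (c) shows that strengthening the missing-at-random conditions to full independence does not improve the bounds in general. For particular distributions outside case (c), it may narrow them.

If $C\ne0$ and $\Sigma(X)$ is nonsingular with positive probability, $\mathcal I$ has positive length, because the $(1,T)$ entry of $\Sigma(X)$ can be perturbed. Point identification from snapshots therefore needs some further restriction, such as Assumption 2-PS.

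The construction in the proof also gives the full empirical content of (2). Under Assumptions 1-PS and 3-PS, (2) is compatible with the data if and only if $\sum_{|t-j|\le h}E[\epsilon_t\epsilon_j]$ lies between $E[\underline\sigma^2]$ and $E[\overline\sigma^2]$.

**Corollary 1 (Width and Closed Forms).** *Let $m=h+1$ and write $T=\ell m+k$ with $0\le k<m$.*

*(a) If the conditional covariance matrix of every window has largest eigenvalue at most $\lambda(X)$, then $\mathcal I$ has length at most $2|C|\,E[\lambda(X)]/(mV^2)$, whatever $T$ is.*

*(b) If $\Sigma_{tj}(x)=\tau^2+\sigma^21\{t=j\}$ for $|t-j|\le h$, then*
$$\overline\sigma(x)^2=\tau^2T^2+\sigma^2\big[k(\ell+1)^2+(m-k)\ell^2\big].$$
*If also $\tau=0$ and $T\ge2m$, then $\underline\sigma(x)=0$.*

By part (a), weak dependence within the observed windows determines the IGE up to $O(1/h)$, even when almost all age pairs are unobserved.

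### 3.3 Locally Robust Estimation

Consider the setting of Proposition 1(a). Let $\vartheta_0$ collect $E[Y_{gt}]$, $E[\mu_{gt}\mu_{fj}]$, and $E[Y_{ft}Y_{fj}]$ for $|t-j|\le h$. Then $C$, $V$ and the nearby covariances are polynomials in $\vartheta_0$. Solving (4) with Moore–Penrose inverses expresses (5) as $\beta_0=F(\vartheta_0)$.

Let $U$ be an income or a nearby product of incomes, with observation indicator $D_U$, conditional mean $\mu_U(X)$ and propensity score $p_U(X)$. Put $\phi_U=D_U(U-\mu_U)/p_U$. I use the scores
$$
\mu_U+\phi_U\ \ \text{ for }E[U],\qquad
\mu_U\mu_{U'}+\mu_{U'}\phi_U+\mu_U\phi_{U'}\ \ \text{ for }E[\mu_U\mu_{U'}]. \tag{8}
$$
Let $\hat\vartheta$ be their cross-fitted averages over a fixed number of equal folds, as in Chernozhukov et al. (2018), and let $\Psi$ be their covariance matrix.

**Proposition 4 (Asymptotic Normality).** *Let Assumption 1-PS and the conditions of Proposition 1(a) hold, with $n$ i.i.d. observations. Suppose that incomes and estimated conditional means are uniformly bounded, and that true and estimated propensity scores are uniformly bounded away from zero. Suppose also that all first-step $L^2$ errors are $o_p(n^{-1/4})$. Then*
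$$\sqrt n\,\big(F(\hat\vartheta)-\beta_0\big)\overset{d}{\to}\mathcal N\big(0,\ \nabla F(\vartheta_0)'\,\Psi\,\nabla F(\vartheta_0)\big).$$

## 4. Numerical Illustration

The income process simulated in Puerta-Cuartas (2026) has $T=41$ and standard white noise errors. Its coefficients imply $C=0.54375$ and $V=1.0625$. I set $h=10$ and add to fathers' incomes an independent fixed effect with variance $\tau^2$. Table 1 reports population values computed from (1), (3), (5) and Corollary 1.

**Table 1. Population values with an unobserved fixed effect**

| $\tau^2$ | True IGE | Earlier formula (3) | Formula (5), $q=0$, $r=1$ | Lower end of $\mathcal I$ |
|---|---|---|---|---|
| 0 | 0.500 | 0.500 | 0.500 | 0.471 |
| 0.25 | 0.407 | 0.454 | 0.407 | 0.387 |
| 0.50 | 0.343 | 0.415 | 0.343 | 0.329 |
| 1 | 0.261 | 0.355 | 0.261 | 0.252 |

Formula (5) is exact here using only three consecutive ages. At $\tau^2=0$ the sharp set is $[0.471,\,0.512]$. Bounding each missing covariance separately by Cauchy–Schwarz would give a lower end of only $0.332$.

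## 5. Conclusions

Identifying the IGE from income snapshots does not require observed characteristics to absorb all lasting differences between parents. Short overlapping windows suffice for a wide class of persistent processes, and the shortest window for linear dynamics is given by $h=q+2r$. Without any model of persistence, the data still deliver an informative sharp interval.

I have not re-estimated the U.S. elasticity, so the size of the correction in that application remains open. Inference when the matrices $K_s$ are nearly singular, and inference on the bounds, are also left for future work.

## Appendix A: Point Identification and Estimation

### A.1 Proof of Theorem 1

Equation (4) involves only ages from $s-a+1$ to $s+q+b+1$, which are at most $q+a+b\le h$ apart. The moment $E[\epsilon_sG_s]$ involves ages at most $q+b$ apart. In the linear specification these moments are combinations of nearby covariances, so they are identified. In other specifications they are identified because the joint law of $X$ and each window is.

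Set $R_{N+1}=0$ and $\mathcal P_{N+1}=\mathcal P_N$. I show by backward induction that
$$R_s-G_s\perp\mathcal P_s. \tag{A1}$$
This is trivial for $s=N+1$. Suppose it holds at $s+1$. Since $R_s=\epsilon_{s+q+1}+R_{s+1}$ and $\mathcal A_s\subseteq\mathcal P_{s+1}$, equation (4) is equivalent to $R_s-G_s\perp\mathcal A_s$. By Assumption 2-PS.i, $G_s^*$ is a solution.

For any solution $G_s$, the difference $G_s-G_s^*$ lies in $\mathcal B_s$ and is orthogonal to $\mathcal A_s$. By Assumption 2-PS.ii it is orthogonal to $\mathcal P_s$ and to $\epsilon_s$. This proves (A1) at $s$ and gives $E[\epsilon_sG_s]=E[\epsilon_sG_s^*]$.

Summing over $s$ and using Assumption 2-PS.i yields $\sum_sE[\epsilon_sG_s]=\sum_sE[\epsilon_sR_s]$. Finally,
$$E[S^2]=\sum_{|t-j|\le q}E[\epsilon_t\epsilon_j]+2\sum_{s=1}^NE[\epsilon_sR_s],$$
and substitution in (1) gives (5). Q.E.D.

### A.2 Proof of Proposition 1

For (a) and (b), let $\Gamma_s=(E[\epsilon_t\epsilon_j])_{t>s+q,\ j\le s}$. It suffices to establish two properties.

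1. The first $r$ rows of $\Gamma_s$ (all rows, if there are fewer) span its row space.
2. The last $r$ columns (all columns, if there are fewer) span its column space.

By property 1, the sum of all rows is a combination of the first $r$ rows. Its coefficients define $G_s^*\in\mathcal B_s$ with $R_s-G_s^*\perp\epsilon_1,\dots,\epsilon_s$, which gives Assumption 2-PS.i. By property 2, a combination of rows that vanishes on the last $r$ columns vanishes everywhere, which gives Assumption 2-PS.ii.

(a) Let $t_0=s+q+1$. For $t\ge t_0$ and $j\le s$, the shocks $e_t,w_{t_0+1},\dots,w_t$ are uncorrelated with $\epsilon_j$. Hence
$$E[\epsilon_t\epsilon_j]=c_t'\Phi_t\cdots\Phi_{t_0+1}\,E[\eta_{t_0}\epsilon_j].$$
Thus $\operatorname{rank}\Gamma_s\le\min\{r,s,T-s-q\}=\operatorname{rank}K_s$. Since $K_s$ is the submatrix formed by the first $r$ rows and last $r$ columns, both properties follow.

(b) The sequence $\sum_i\omega_i\rho_i^k$ satisfies the linear recurrence with monic characteristic polynomial $\prod_i(z-\rho_i)$. Every row after the $r$th is therefore a combination of the preceding $r$ rows. Likewise, every column $j\le s-r$ is a combination of columns $j+1,\dots,j+r$.

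(c) Let $Z$ be a square-integrable function of $(X,\epsilon_1,\dots,\epsilon_s)$. Let $H$ be a square-integrable function of $X$ and $(\epsilon_t)_{t>s+q}$. Conditional independence gives
$$E[ZH]=E\big[Z\,E[H\mid\eta_s,X]\big]. \tag{A2}$$
Taking $H=R_s-G_s^*$ proves Assumption 2-PS.i.

For $s\le a$, part ii holds because $\mathcal A_s=\mathcal P_s\ni\epsilon_s$. For $s>a$, let $G\in\mathcal B_s$ be orthogonal to $\mathcal A_s$, and put $f=E[G\mid\eta_s,X]$. By (A2), $f\perp\mathcal A_s$, so $f=0$ by the last condition in (c). Applying (A2) again gives $E[ZG]=0$ for every $Z$. Q.E.D.

### A.3 Proof of Proposition 2

Sufficiency follows from Theorem 1 and Proposition 1(b). For necessity, let $h<q+2r$. If $h<q$, replace $q$ by $h$, which only shrinks the class. Then $J=h-q+1$ satisfies $1\le J\le2r$.

Choose $0<\rho_1<\dots<\rho_J<1$ and define
$$\omega_i=\frac{\rho_i^{-(q+1)}}{\prod_{l\ne i}(\rho_i-\rho_l)},\qquad d(k)=\sum_{i=1}^J\omega_i\rho_i^k .$$
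For $k>q$, $d(k)$ is the divided difference of $\rho^{k-q-1}$ at these nodes. It equals the $(J-1)$th derivative at some point of $[\rho_1,\rho_J]$, divided by $(J-1)!$. Hence $d(k)=0$ for $q<k\le h$, and $d(k)>0$ for $k>h$.

The $\omega_i$ alternate in sign, so at most $r$ have each sign. For $k\ge0$ let
$$
\gamma_1(k)=\sum_{\omega_i>0}\omega_i\rho_i^k+L\,1\{k=0\},
$$
$$
\gamma_2(k)=\sum_{\omega_i<0}|\omega_i|\rho_i^k+L\,1\{k=0\}+d(k)1\{k\le q\}.
$$
For large $L$, the last two terms of $\gamma_2$ have a positive spectral density and so form an MA($q$) autocovariance. Both sequences therefore define Gaussian processes in the class. They agree at lags up to $h$, and $\gamma_1>\gamma_2$ at all longer lags. Since $T\ge h+2$, they give different values of $E[S^2]$.

Let $X$ be standard normal and independent of $\epsilon$. Set $Y_{ft}=X+\epsilon_t$, and let $Y_{ct}$ be $X$ plus independent noise. Observe each father on an independent, uniformly chosen window, and each child's income with probability $1/2$. Assumption 1-PS holds with $C=V=1$. The observed data have the same law under both processes, but by (1) the IGEs differ. Q.E.D.

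### A.4 Proof of Proposition 3

Let $d\pi=\rho^{q+1}d\nu$, which has mass $\gamma(q+1)$. Gauss quadrature (Szegő 1975, §3.4) gives a positive measure $\pi_r$, with at most $r$ atoms in $(0,1]$, that integrates polynomials of degree at most $2r-1$ exactly as $\pi$ does. If $\pi$ has at most $r$ support points, take $\pi_r=\pi$.

For $k>q$, put $\tilde\gamma(k)=\int\rho^{k-q-1}d\pi_r$. Then $\tilde\gamma=\gamma$ at lags $q+1,\dots,q+2r$. These are the only lags that enter (4) and $E[\epsilon_sG_s]$. Completed with a large enough diagonal, $\tilde\gamma$ defines a covariance matrix covered by Proposition 1(b). By Appendix A.1, (4) is solvable and $\sum_sE[\epsilon_sG_s]=\sum_{t-j>q}\tilde\gamma(t-j)$. The error in the denominator is therefore
$$\frac2{T^2}\sum_{i=2r}^{N-1}(N-i)\int\rho^i\,d(\pi-\pi_r). \tag{A3}$$

I bound the integrals with the Chebyshev truncation of Newman and Rivlin (1976). Write $\rho=\cos^2(\theta/2)$. The binomial theorem gives $\rho^i=E[\cos((B-i)\theta)]$ with $B\sim\mathrm{Binomial}(2i,1/2)$. Each $\cos(l\theta)$ is a polynomial of degree $|l|$ in $\rho$.

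Keeping the terms with $|B-i|<2r$ gives a polynomial of degree at most $2r-1$. By Hoeffding's inequality, it is within $\Pr(|B-i|\ge2r)\le2e^{-4r^2/i}$ of $\rho^i$ on $[0,1]$. Since $\pi-\pi_r$ integrates this polynomial to zero,
$$\Big|\int\rho^i\,d(\pi-\pi_r)\Big|\le4\gamma(q+1)e^{-4r^2/i}.$$
Substituting in (A3) and using $\sum_i(N-i)\le T^2/2$ gives (6). Q.E.D.

### A.5 Proof of Proposition 4

Let $\delta_U=\hat\mu_U-\mu_U$ and $\zeta_U=1-p_U/\hat p_U$. Given the training sample, the two estimated scores in (8) have biases
$$E[\delta_U\zeta_U]\qquad\text{and}\qquad E\big[\hat\mu_{U'}\delta_U\zeta_U+\hat\mu_U\delta_{U'}\zeta_{U'}-\delta_U\delta_{U'}\big].$$
Both are $o_p(n^{-1/2})$ by boundedness and Cauchy–Schwarz. The estimated scores also converge to the true scores in $L^2$.

By Chebyshev's inequality on each fold, $\hat\vartheta$ equals the sample average of the true scores up to $o_p(n^{-1/2})$. Hence $\sqrt n(\hat\vartheta-\vartheta_0)\overset d\to\mathcal N(0,\Psi)$. The coefficient matrix of (4) is $K_s'$, and the Moore–Penrose inverse is smooth near a matrix of full rank. So $F$ is smooth near $\vartheta_0$, and the delta method applies. Q.E.D.

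## Appendix B: Sharp Bounds

### B.1 The Range of the Variance of a Sum

Fix a positive semidefinite $T\times T$ matrix $\Sigma$, and write $\|u\|=(u'\Sigma u)^{1/2}$. Let $\mathcal C(\Sigma)$ be the set of positive semidefinite matrices that agree with $\Sigma$ for $|t-j|\le h$. Define $\underline\sigma$ and $\overline\sigma$ by (7).

**Lemma 1.** $\{\mathbf 1'M\mathbf 1:M\in\mathcal C(\Sigma)\}=[\underline\sigma^2,\overline\sigma^2]$.

*Proof.* The set $\mathcal C(\Sigma)$ is nonempty, convex and compact, so the left side is an interval $[v_-,v_+]$. For $M\in\mathcal C(\Sigma)$, the seminorm $(u'Mu)^{1/2}$ equals $\|u\|$ on local vectors. The triangle inequality then gives $\underline\sigma^2\le v_-$ and $v_+\le\overline\sigma^2$. It remains to prove the reverse inequalities.

*Step 1: duality and factorization.* Call a symmetric matrix $\Lambda$ banded if $\Lambda_{tj}=0$ for $|t-j|>h$. A semidefinite program and its dual have equal values when one is strictly feasible (Vandenberghe and Boyd 1996, Theorem 3.1). Thus, for symmetric $Q$,
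$$\min_{M\in\mathcal C(\Sigma)}\operatorname{tr}(QM)=\sup\{\operatorname{tr}(\Lambda\Sigma):\Lambda\text{ banded},\ \Lambda\prec Q\}. \tag{B1}$$
Strict feasibility holds with $\Lambda$ a large negative multiple of the identity.

After subtracting an arbitrarily small multiple of the identity, we may assume that all leading principal minors of $\Lambda$ are nonzero. Symmetric Gaussian elimination preserves the band, so
$$\Lambda=\sum_{i=0}^{T-1}\pm z_iz_i',$$
where the $z_i$ are local and linearly independent. By Sylvester's law of inertia, the number of plus signs is the number of positive eigenvalues. For definite matrices this decomposition is classical (see Agler et al. 1988).

*Step 2: upper endpoint.* Taking $Q=-\mathbf 1\mathbf 1'$ and changing signs, $v_+$ is the infimum of $\operatorname{tr}(\Lambda\Sigma)$ over banded $\Lambda\succ\mathbf 1\mathbf 1'$. Such a matrix equals $AA'$, where $A=(z_0,\dots,z_{T-1})$ is invertible. Put $\theta=A^{-1}\mathbf 1$. Then $\theta\theta'\prec I$, so $\sum_i\theta_i^2<1$. Since $\mathbf 1=\sum_i\theta_iz_i$,
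$$\overline\sigma\le\sum_i|\theta_i|\,\|z_i\|\le\Big(\sum_i\|z_i\|^2\Big)^{1/2}=\operatorname{tr}(\Lambda\Sigma)^{1/2}.$$
Hence $\overline\sigma^2\le v_+$.

*Step 3: lower endpoint.* There is nothing to prove if $v_-=0$. Otherwise take $Q=\mathbf 1\mathbf 1'$, and let $\Lambda\prec\mathbf 1\mathbf 1'$ be as in Step 1, with $y^2=\operatorname{tr}(\Lambda\Sigma)>0$ and $y>0$.

The matrix $\Lambda$ is negative definite on the hyperplane orthogonal to $\mathbf 1$, so it has at most one positive eigenvalue. It has at least one because $\operatorname{tr}(\Lambda\Sigma)>0$. After relabelling,
$$\Lambda=z_0z_0'-\sum_{i\ge1}z_iz_i',\qquad \|z_0\|^2=y^2+w^2,\qquad w=\Big(\sum_{i\ge1}\|z_i\|^2\Big)^{1/2} .$$

Now let $A=(\mathbf 1,z_1,\dots,z_{T-1})$. The inequality $\Lambda\prec\mathbf 1\mathbf 1'$ reads $z_0z_0'\prec AA'$. So $A$ is invertible, and $\theta=A^{-1}z_0$ satisfies $\sum_i\theta_i^2<1$. Thus
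$$z_0=\theta_0\mathbf 1+\sum_{i\ge1}\theta_iz_i,\qquad \sum_{i\ge1}|\theta_i|\,\|z_i\|\le(1-\theta_0^2)^{1/2}w .$$
If $\theta_0=0$, then $\|z_0\|\le w$, which contradicts $y>0$. Hence $\mathbf 1=z_0/\theta_0-\sum_{i\ge1}\theta_iz_i/\theta_0$ is a decomposition into local vectors, and
$$\underline\sigma\ \ge\ \frac{\|z_0\|-(1-\theta_0^2)^{1/2}w}{|\theta_0|}\ \ge\ y .$$
The last step is Cauchy–Schwarz: $|\theta_0|y+(1-\theta_0^2)^{1/2}w\le(y^2+w^2)^{1/2}=\|z_0\|$. Taking the supremum in (B1) gives $\underline\sigma^2\ge v_-$. Q.E.D.

### B.2 Proof of Theorem 2

The correspondence $\Sigma\mapsto\mathcal C(\Sigma)$ has a closed graph and is locally bounded, so it is measurable with compact values. A continuous objective on such a correspondence has measurable optimizers (Aliprantis and Border 2006, Theorem 18.19). By Lemma 1, there are measurable $M_-(x),M_+(x)\in\mathcal C(\Sigma(x))$ attaining $\underline\sigma(x)^2$ and $\overline\sigma(x)^2$. Both values are at most $T\operatorname{tr}\Sigma(x)$, so they are integrable.

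(a) Since $\Sigma(X)\in\mathcal C(\Sigma(X))$ and $E[S^2]=E[\mathbf 1'\Sigma(X)\mathbf 1]$, the claim follows from Lemma 1 and (1).

(b) Fix $v$ in the stated range. Choose a convex combination $M=M(X)$ of $M_-$ and $M_+$ with $E[\mathbf 1'M\mathbf 1]=v$. I keep the observed data and redefine the missing incomes.

Let $o=\{t:D_{ft}=1\}$. By Assumption 3-PS, given $(X,D)$ the vector $\epsilon_o$ has mean zero and second moment $\Sigma_{oo}=M_{oo}$. In particular, it lies almost surely in the range of $M_{oo}$. With $\xi\sim\mathcal N(0,I_T)$ independent of everything else, put
$$\tilde\epsilon=M_{\cdot o}M_{oo}^{+}\epsilon_o+\big(M-M_{\cdot o}M_{oo}^{+}M_{o\cdot}\big)^{1/2}\xi,$$
where the superscript $+$ denotes the Moore–Penrose inverse. The matrix in parentheses is positive semidefinite, and its rows indexed by $o$ vanish. Therefore
$$\tilde\epsilon_o=\epsilon_o,\qquad E[\tilde\epsilon\mid X,D]=0,\qquad E[\tilde\epsilon\tilde\epsilon'\mid X,D]=M .$$
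Set $\tilde Y_{ft}=\mu_{ft}+\tilde\epsilon_t$ and $\tilde S=\mathbf 1'\tilde\epsilon$, so that $E[\tilde S^2]=v$.

For children, set $\tilde Y_{ct}=\mu_{ct}+\tilde\epsilon_{ct}$, where for a constant $\kappa$,
$$\tilde\epsilon_{ct}=D_{ct}\epsilon_{ct}+\kappa\,1\{t=1\}(1-D_{c1})\tilde S .$$
No observed income has changed. Also $E[\tilde\epsilon_{ct}\mid X]=E[\tilde\epsilon_{ct}\mid X,D_{ct}=1]=0$. So Assumption 1-PS.i–ii holds, with the same $C$ and $V$. Finally,
$$T\sum_tE[\tilde\epsilon_{ct}\tilde Y_f^P]=\sum_tE[D_{ct}\epsilon_{ct}\tilde S]+\kappa\,E\big[\Pr(D_{c1}=0\mid X)\,\mathbf 1'M\mathbf 1\big].$$
If $v>0$, the coefficient of $\kappa$ is positive, so some $\kappa$ makes the right side zero. If $v=0$, then $\tilde S=0$ and the right side is already zero. Assumption 1-PS.iii therefore holds, and by (1) the new IGE is $C/(V+v/T^2)$.

(c) Instead keep $Y_c$, and draw $\tilde\epsilon\sim\mathcal N(0,M(X))$ independently of $(Y_c,D)$ given $X$. Since $M_{oo}=\Sigma_{oo}$, the law of the observed data is unchanged. Assumption 1-PS follows from conditional independence, and the IGE is again $C/(V+v/T^2)$. Q.E.D.

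### B.3 Proof of Corollary 1

(a) Partition the ages into $\lceil T/m\rceil$ consecutive blocks of sizes $n_i\le m$. Their indicator vectors give $\overline\sigma\le\sum_i(\lambda n_i)^{1/2}$. By Cauchy–Schwarz, $\overline\sigma^2\le\lambda T\lceil T/m\rceil\le2\lambda T^2/m$. The claim follows because $y\mapsto C/(V+y)$ has Lipschitz constant $|C|/V^2$ on $y\ge0$.

(b) Let $v^*$ denote the stated value. Extend $(\epsilon_1,\dots,\epsilon_m)$ periodically to all $T$ ages. Every window is then a permutation of the first, so it has the required covariance matrix. The sum has variance $v^*$, so $\overline\sigma^2\ge v^*$ by Lemma 1.

Conversely, split the ages into consecutive segments $P_0,Q_1,P_1,\dots,Q_\ell,P_\ell$, with $|P_i|=k$ and $|Q_i|=m-k$. Then
$$\mathbf 1=\sum_{i=1}^\ell\frac{\ell+1-i}{\ell(\ell+1)}\big[(\ell+1)\mathbf 1_{P_{i-1}}+\ell\,\mathbf 1_{Q_i}\big]+\sum_{i=1}^\ell\frac{i}{\ell(\ell+1)}\big[(\ell+1)\mathbf 1_{P_i}+\ell\,\mathbf 1_{Q_i}\big].$$
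Each bracketed vector is local, with squared seminorm $v^*$, and the weights sum to one. Hence $\overline\sigma^2\le v^*$.

Finally, let $\tau=0$ and $T\ge2m$. Each residue class of ages modulo $m$ has some number $j\ge2$ of members. Give distinct members of a class correlation $-1/(j-1)$, and make different classes uncorrelated. This matches all nearby covariances and makes the sum zero, so $\underline\sigma=0$. Q.E.D.
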